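# A Short Analysis of the Flow Deviation Method for the Maximum Concurrent Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Raskina showed that the flow deviation method approximates the maximum concurrent flow problem, with $m$ edges and $k$ commodities, to relative error $\epsilon$ using $O(\epsilon^{-2}m^3k+m^3k\log m)$ minimum-cost flow computations. We give a short proof of this bound for their algorithm, run after merging commodities that have the same terminals. The proof rests on one estimate for a Frank-Wolfe step and one integral. It also shows that, with a modified inner loop, $O(\epsilon^{-2}m^2k+m^2k\log m)$ shortest path computations suffice, with or without merging.

## 1 Introduction

In the *maximum concurrent flow problem* we are given a capacitated graph and a list of demands, and we ask for the largest common multiple of the demands that the graph can carry.

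Approximation schemes for this problem go back to Shahrokhi and Matula [SM90], who penalized edge loads with an exponential potential. Faster algorithms of this kind appear in [LMPSTT91], [PST95], [R97], [GK98] and [F00]. Logarithmic potentials are treated in [GK96] and [VG97].

The *flow deviation method* of Fratta, Gerla and Kleinrock [FGK73] is older than all of these. It alternates between scaling a flow up and rerouting it, by Frank-Wolfe steps [FW56], so as to lower a rational barrier function. Bienstock and Raskina [BR00] gave an implementation, Algorithm FD, and bounded its work by $O(\epsilon^{-2}m^3k+m^3k\log m)$ minimum-cost flow computations. Theirs is the work closest to ours, and the only analysis of Algorithm FD that we know. A modified algorithm is announced in [CZY20], of which we have seen only the abstract.

The proof in [BR00] uses a second-order expansion to show that the inner loop minimizes the barrier within a factor of two. It then estimates the minimum value from both sides, divides the run into dyadic phases of three kinds, and solves a recursion in several ranges.

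In this paper we prove the same bound without these steps. A single inequality, saying that the relative error times the (shifted) barrier is at most $2m$, gives correctness at once and bounds the total work by an integral. The proof is self-contained and occupies Sections 4.1 and 4.2.

We keep every step and constant of Algorithm FD. Our analysis of it needs $k\le 64m^3$, which always holds once commodities with the same terminals are merged, so the theorem is obtained for all instances. This condition is not stated in [BR00]. It replaces a stronger property that is used there but is not guaranteed by the algorithm; see Section 4.4(i).

As a by-product, we show that a different inner loop needs only $O(\epsilon^{-2}m^2k+m^2k\log m)$ shortest path computations, for any $k$. It was conjectured in [BR00, Section 4.4] that the method could be made to work with shortest paths alone and with no dependence on the width of the instance. This confirms the conjecture.

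## 2 Definitions

The graph may be directed or undirected. It has $m$ edges, with capacities $u_e>0$. Commodity $j$, for $1\le j\le k$, has a demand $d_j>0$ and distinct terminals $s_j,t_j$ that are joined by a path.

A *flow* $x$ of *throughput* $\gamma(x)$ assigns nonnegative amounts to $s_j$–$t_j$ paths, totalling $\gamma(x)d_j$ for each $j$. We write $x_e$ for the *load* of edge $e$, that is, the total amount crossing $e$ divided by $u_e$. Put $\lambda(x)=\max_e x_e$. The flow is *feasible* if $\lambda(x)\le1$, and *strictly feasible* if $\lambda(x)<1$.

Let $x^*$ be a feasible flow of maximum throughput $\Gamma^*$. The *error* of a feasible flow is
$$\delta(x)=1-\gamma(x)/\Gamma^*.$$
Given $0<\epsilon<1$, we seek a feasible flow with error at most $\epsilon$.

For strictly feasible $x$, the barrier and its shift by $m$ are
$$\Psi(x)=\sum_e\frac{x_e}{1-x_e},\qquad \Phi(x)=\Psi(x)+m=\sum_e\frac1{1-x_e}.$$
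Both are $+\infty$ on other flows. At a strictly feasible flow $v$ we use the abbreviations
$$p_e=\frac1{1-v_e},\qquad N=\Big(\sum_e p_e^2\Big)^{1/2}.$$
The gradient of $\Psi$ at $v$ charges $p_e^2/u_e$ per unit of flow on $e$. A flow $w$ therefore has *cost* $\sum_e p_e^2w_e$.

Commodities with the same pair of terminals can be *merged* by adding their demands. This preserves $\Gamma^*$, because a merged flow can be split back in proportion to the demands. There are at most $2m$ terminals, so after merging $k\le4m^2\le 64m^3$.

## 3 The central idea

Let $v$ be strictly feasible with error $\delta$, and compare two flows of the same throughput. The first is $v$ itself. Since $p_e^2v_e=p_e^2-p_e$,
$$\text{cost of }v\;=\;N^2-\Phi(v).\tag{1}$$
The second is $(1-\delta)x^*$. All its loads are at most $1-\delta$, so
$$\text{cost of }(1-\delta)x^*\;\le\;(1-\delta)N^2.\tag{2}$$
By the Cauchy-Schwarz inequality,
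$$\Phi(v)^2\le mN^2.\tag{3}$$

If $\delta\Phi(v)>2m$, then (3) gives $\Phi(v)<\delta N^2/2$. So $v$ costs at least $\delta N^2/2$ more than a cheapest flow, and we will see that a Frank-Wolfe step then makes good progress. Rerouting can therefore stall only when $\delta\Phi\le2m$.

We use this inequality in both directions. A large barrier forces a small error, which gives correctness. A large error forces a small barrier, which gives the complexity bound.

## 4 The algorithm

Here is the algorithm of [BR00] in our notation. Let $q$ be the integer with $1/\epsilon\le2^q<2/\epsilon$.

**Algorithm FD**

**Step 0.** Obtain $z$ by routing each demand $d_j$ on a shortest path for the lengths $1/u_e$. Put $x^0=z/(2\lambda(z))$ and $t=0$.

**Step 1.** Put $y^t=\dfrac{1+\lambda(x^t)}{2\lambda(x^t)}\,x^t$.

**Step 2.** Starting from $v=y^t$, repeat:

> **A.** For each $j$, find a minimum-cost $s_j$–$t_j$ flow of value $\gamma(v)d_j$, with unit costs $p_e^2/u_e$ and capacities $u_e$. Together these form a flow $w$.
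>
> **B.** Let $v'$ minimize $\Psi$ on the segment from $v$ to $w$.
>
> **C.** If $\Psi(v)-\Psi(v')<\dfrac{\Psi(v)^2}{128(\Psi(v)^3+m)}$, put $x^{t+1}=v'$ and leave the loop. Otherwise replace $v$ by $v'$.

**Step 3.** Increase $t$ by one. If $\lambda(x^t)\ge1-\frac{\epsilon}{2m}$ or $\Psi(x^t)\ge m2^{q+2}$, output $x^t$ and stop. Otherwise return to Step 1.

Step 1 raises the throughput and produces a flow of maximum load $(1+\lambda(x^t))/2<1$. Step 2 preserves throughput and does not increase $\Psi$. Thus all iterates $x^t,y^t,v,v'$ are strictly feasible.

We call the passage from $x^t$ to $x^{t+1}$ *round* $t$, and write
$$\Phi_t=\Phi(x^t),\qquad \theta_t=\gamma(x^t)/\Gamma^*=1-\delta(x^t).$$

### 4.1 Analysis of Algorithm FD

Throughout Sections 4.1 and 4.2 we assume $k\le64m^3$. The following theorem is proved in Section 4.2.

**Theorem 4.1** *Every iterate $x^t$ satisfies $\delta(x^t)\,\Phi_t\le2m$.*

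Either stopping condition in Step 3 implies $\Phi_t\ge2m/\epsilon$. Hence:

**Corollary 4.2** *The output of Algorithm FD is feasible and has error at most $\epsilon$.*

It remains to count iterations.

**Lemma 4.3** *We have $\theta_0\ge\frac1{2m}$. In each round, $\Phi(y^t)\le2\Phi_t$ and $\ln(\theta_{t+1}/\theta_t)\ge\frac1{2\Phi_t}$.*

*Proof.* The flow $z$ minimizes the sum of the loads among flows of throughput 1. Comparing it with $x^*/\Gamma^*$ gives $\lambda(z)\le\sum_ez_e\le m/\Gamma^*$, which is the first claim.

Write $\lambda=\lambda(x^t)$. Then $y^t_e=\frac12(x^t_e+x^t_e/\lambda)\le\frac12(x^t_e+1)$. So $1-y_e^t\ge\frac12(1-x_e^t)$, which gives the second claim. Finally,
$$\ln\frac{\theta_{t+1}}{\theta_t}\ge1-\frac{\theta_t}{\theta_{t+1}}=\frac{1-\lambda}{1+\lambda}\ge\frac{1-\lambda}2\ge\frac1{2\Phi_t}.\qquad\blacksquare$$

**Lemma 4.4** *Round $t$ performs $O(\Phi_t^2)$ iterations of A–C.*

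*Proof.* Let $F(a)=a^2-m/a$. If an iteration lowers $\Psi$ from $a$ to $b$ and does not leave the loop, then the test in C gives
$$F(a)-F(b)=(a-b)\Big(a+b+\frac m{ab}\Big)\ge(a-b)\,\frac{a^3+m}{a^2}\ge\frac1{128}.$$
At the start of the loop, $F(\Psi(v))\le\Phi(y^t)^2\le4\Phi_t^2$. Since $v/\lambda(v)$ is feasible, we always have $\Psi(v)\ge\lambda(v)\ge\gamma(v)/\Gamma^*\ge\frac1{2m}$. Therefore $F(\Psi(v))\ge-2m^2\ge-2\Phi_t^2$. It follows that there are at most $768\,\Phi_t^2+1$ iterations. ∎

**Lemma 4.5** *Summed over all rounds, $\sum_t\Phi_t^2=O(\epsilon^{-2}m^3+m^3\log m)$.*

*Proof.* If round $t$ takes place, then $\epsilon\Phi_t\le9m$. Indeed $\Phi_0\le2m$, and for $t\ge1$ the test in Step 3 has failed, so $\Psi(x^t)<8m/\epsilon$. Adding the inequality of Theorem 4.1 gives
$$(1+\epsilon-\theta_t)\,\Phi_t\le11m.$$
By Lemma 4.3, then,
$$\Phi_t^2\;\le\;2\Phi_t^3\ln\frac{\theta_{t+1}}{\theta_t}\;\le\;2(11m)^3\int_{\theta_t}^{\theta_{t+1}}\frac{d\theta}{\theta\,(1+\epsilon-\theta)^3}.$$
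The intervals of integration do not overlap, and they lie in $[\frac1{2m},1]$. The integral over $[\frac1{2m},\frac12]$ is at most $8\ln m$, and the integral over $[\frac12,1]$ is at most $\epsilon^{-2}$. ∎

Since $\Phi_t\ge1$, the number of rounds is finite. Each iteration of A–C solves $k$ minimum-cost flow problems, so we obtain the theorem of Bienstock and Raskina.

**Corollary 4.6** *On any instance with $k\le64m^3$, and hence on every instance after merging, Algorithm FD finds a feasible flow of error at most $\epsilon$ using $O(\epsilon^{-2}m^3k+m^3k\log m)$ minimum-cost flow computations.*

### 4.2 Proof of Theorem 4.1

We first estimate the effect of a step that changes each slack $1-v_e$ by only a small factor. This lemma needs no assumption on $k$.

**Lemma 4.7** *Let $v$ be strictly feasible, let $w$ be a flow, and let $0<\alpha\le1$. Suppose that*
$$\sum_ep_e^2w_e\le(1-\alpha)N^2\qquad\text{and}\qquad\alpha\,\Phi(v)\ge2m.$$
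*Take any $M\ge1$ with $p_e|w_e-v_e|\le M$ for all $e$. Put $\sigma=\alpha/(8M)$ and $\bar v=v+\sigma(w-v)$. Then $\bar v$ is strictly feasible, and*
$$\Phi(v)-\Phi(\bar v)\;\ge\;\frac{\sigma\alpha N^2}4\;\ge\;\frac{\sigma\,\Phi(v)}2.$$

*Proof.* Let $\eta=\alpha/8$. By (3), $\Phi(v)\le mN^2/\Phi(v)\le\alpha N^2/2$. This proves the second inequality. Together with (1), it also shows that $\sum_ep_e^2v_e\ge(1-4\eta)N^2$.

The ratio
$$r_e=\frac{1-\bar v_e}{1-v_e}=1-\sigma p_e(w_e-v_e)\tag{4}$$
lies in $[1-\eta,1+\eta]$, so $\bar v$ is strictly feasible. As $v_e,w_e\ge0$,
$$\Phi(v)-\Phi(\bar v)=\sigma\sum_e\frac{p_e^2v_e-p_e^2w_e}{r_e}\ge\sigma N^2\Big(\frac{1-4\eta}{1+\eta}-\frac{1-8\eta}{1-\eta}\Big).$$
The last bracket equals $(2\eta+12\eta^2)/(1-\eta^2)$, which is at least $2\eta=\alpha/4$. ∎

We now prove the theorem. It holds for $t=0$ because $\Phi_0\le2m$. For $t\ge1$, let $v$ and $w$ be the flows in the iteration that produced $x^t$, and put $\delta=\delta(v)=\delta(x^t)$. Since $\Phi_t\le\Phi(v)$, it suffices to rule out $\delta\Phi(v)>2m$. Suppose that this inequality holds.

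Each commodity's part of $(1-\delta)x^*$ is a candidate in Step A. So (2) gives
$$\sum_ep_e^2w_e\le(1-\delta)N^2.$$
In particular $p_e^2w_e\le N^2$. Also $w_e\le k$, because each commodity respects the capacities. Multiplying these two bounds gives $p_ew_e\le\sqrt k\,N$. Clearly $p_ev_e\le N$, so Lemma 4.7 applies with $\alpha=\delta$ and $M=\sqrt k\,N$.

The line search does at least as well as the step in the lemma. Using (3) and $\sqrt{km}\le8m^2$, we get
$$\Psi(v)-\Psi(v')\;\ge\;\frac{\delta^2N}{32\sqrt k}\;\ge\;\frac{\delta^2\Phi(v)}{256m^2}\;>\;\frac1{64\,\Phi(v)}\;\ge\;\frac1{128\,\Psi(v)}.$$
The last step holds because $\Phi(v)>2m$ implies $\Phi(v)\le2\Psi(v)$. The right-hand side exceeds the threshold in Step C, so this iteration did not leave the loop, a contradiction. ∎

### 4.3 Choosing the step-size

This section is not needed for Corollary 4.6. Lemma 4.7 supplies an explicit step-size, and with it we can drop both the line search and the capacities in Step A. Replace Step 2 by the following.

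**Step 2′.** Starting from $v=y^t$, repeat:

> **A′.** Obtain $w$ by routing each amount $\gamma(v)d_j$ on a shortest path for the lengths $p_e^2/u_e$. Put $\alpha=1-N^{-2}\sum_ep_e^2w_e$.
>
> **B′.** If $\alpha\Phi(v)\le2m$, put $x^{t+1}=v$ and leave the loop.
>
> **C′.** Put $M=\sum_ep_e(v_e+w_e)$ and $\sigma=\alpha/(8M)$. Replace $v$ by $\bar v=v+\sigma(w-v)$.

**Theorem 4.8** *For any $k$, the modified algorithm finds a feasible flow of error at most $\epsilon$ using $O(\epsilon^{-2}m^2k+m^2k\log m)$ shortest path computations.*

*Proof.* By (2), $\delta(v)\le\alpha\le1$. The test in B′ therefore enforces the conclusion of Theorem 4.1. In C′ we have $\Phi(v)>2m$, so $M\ge\Psi(v)>m\ge1$ and Lemma 4.7 applies. Hence $v$ stays strictly feasible and $\Phi$ decreases. Corollary 4.2 and Lemmas 4.3 and 4.5 now hold with the same proofs. It remains to show that round $t$ has $O(\Phi_t^2/m)$ iterations.

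Let $L(x)=-\sum_e\ln(1-x_e)$. Consider an execution of C′, and put $D=\Phi(v)-\Phi(\bar v)$. Lemma 4.7 gives $D\ge\sigma\Psi(v)/2$. By (4) and $-\ln r\ge1-r$,
$$L(\bar v)-L(v)\;\ge\;\sigma\sum_ep_e(w_e-v_e)\;=\;\sigma M-2\sigma\Psi(v)\;\ge\;\frac\alpha8-4D.$$
So $4\Phi-L$ falls by at least
$$\frac\alpha8\ge\frac{m}{4\Phi(v)}\ge\frac{m}{8\Phi_t}.$$
Since $0\le L\le\Phi$, the quantity $4\Phi-L$ is nonnegative, and it starts at no more than $4\Phi(y^t)\le8\Phi_t$. Thus C′ is executed at most $64\Phi_t^2/m$ times in round $t$. ∎

### 4.4 Comments on Algorithm FD

(i) After its equation (32), the report [BR00] treats the direction $w$ as feasible, that is, $w_e\le1$. Step A imposes the capacities on each commodity separately, so several commodities may fill the same edge, and the bound it guarantees is $w_e\le k$. Our proof uses the hypothesis on $k$ only to ensure $w_e\le64m^3$. It therefore also covers every run in which the directions are feasible. We make no claim about other runs of the unmodified algorithm on unmerged instances with $k>64m^3$.

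(ii) Several ingredients come from earlier work. The algorithmic scheme is due to [FGK73], and Algorithm FD to [BR00]. Our Lemma 4.3 reproves, in substance, Lemmas 4.5 and 4.7 and the growth estimate (21)–(23) of [BR00]. That a large barrier signals near-optimality is also their observation.

(iii) Taking a step that moves every price by a factor close to 1, as in Lemma 4.7, is standard for exponential potentials [LMPSTT91], [PST95]. Bounding a Frank-Wolfe direction by means of its own cost is familiar for logarithmic barriers; see [GK96], [VG97] and [ZF21, Proposition 2.3]. The use of $L$ in Section 4.3 resembles the way Garg and Könemann [GK98] charge steps to the growth of edge lengths. Our contribution is to derive Theorem 4.1 directly from the exit test, to replace the phases and recursions by Lemmas 4.4 and 4.5, and to add Step 2′.

(iv) The proof of Theorem 4.8 extends word for word to packing problems $\max\{\gamma: x\in\gamma P,\ Ax\le b\}$. Here $P$ is compact and convex, $A$ has $m$ rows, $Ax\ge0$ on $P$, $b>0$, and the optimum is positive and finite. The loads are $(Ax)_e/b_e$, and Steps 0 and A′ become linear optimizations over $P$. The bound is $O(\epsilon^{-2}m^2+m^2\log m)$ such optimizations.

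### 4.5 Computational outlook

Step 2′ keeps an attractive feature of Algorithm FD: the tolerance $\epsilon$ appears only in the stopping test. It also computes, in every iteration, an upper bound $\alpha$ on the current error. Its worst-case guarantee is still weaker than those of [GK98] and [F00], and we have not tested it numerically.
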